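# Cross-Sectional Distributions of Stationary Time Series: Latent-Variable Equivalence and Completeness of the Trek Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which distributions can occur at a single time slice of a stationary time series with a given summary graph. Earlier work identified the conditional independences of such snapshots through c-separation. We describe the whole model. On finite state spaces, the snapshot laws of finite-order chains with positive transition probabilities are exactly the laws of a static model with one independent latent variable per source component and positive response probabilities. For Gaussian vector autoregressions in $n$ variables, of any order at least $(n+1)^2/2$, the snapshot covariances are exactly the relative interior of a sum of positive semidefinite cones. For nonlinear first-order autoregressions and for diffusions, the weak closure of the snapshot laws is again the latent-variable model. It follows that two summary graphs have the same snapshot model if and only if they are c-equivalent. In the finite case, c-separation accounts for every equality constraint. It describes the model completely if and only if the sets of source ancestors are pairwise nested or disjoint. For every other graph, snapshots obey a Bell inequality.

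**Keywords:** Summary graphs, Cross-sectional data, Latent variables, Model equivalence, Bell inequalities, Vector autoregression

## 1. Introduction

Many dynamical systems are measured once. Sequencing destroys a cell, and a survey often visits a site a single time. The data are then *snapshots*: draws from the one-time marginal of a stationary process. The object of interest is the *summary graph*, which records whose past influences whose present.

The conditional independence (CI) structure of snapshots is now understood. Niemiro and Rajkowski (2023) proved that c-separation is sound. Drazkowski (2026) proved that it is complete and that it carries the same information as the trek graph of Boege et al. (2025). CI tests can therefore recover the trek graph and nothing finer.

A distribution contains much more than its independences, however. Static models with hidden variables have further equality and inequality constraints, and these distinguish graphs that CI cannot. In a snapshot the entire past is hidden. One might therefore hope that such constraints reveal edge directions, bottlenecks or feedback. To settle this, one needs to know the set of all snapshot laws of a graph.

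**Main results** We answer two questions, for all summary graphs with self-loops, cyclic or not.

1. *Model equivalence.* Which laws are snapshots of a process with a given summary graph?

   They are the laws in which each variable responds to independent latent variables, one for each source component among its ancestors. The equality is exact for finite-state chains of arbitrary finite order. Its covariance analogue is exact for Gaussian VAR($p$), with an explicit $p$. For nonlinear first-order autoregressions and diffusions, it holds up to weak closure. (Section 3)

2. *Completeness.* What does a snapshot say beyond c-separation?

   It cannot distinguish c-equivalent graphs, even if every edge is required to be active. It can refute a graph that passes all CI tests, and we characterize the graphs for which this happens in the finite case. (Section 4)

Section 2 defines the models. Appendix A discusses the assumptions, and Appendices B and C contain the proofs.

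## 2. Setting

**Summary graphs** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n$ vertices. Its *trek graph* $\widehat{\mathcal G}$ joins two distinct vertices when they have a common ancestor. We use two results of Drazkowski (2026, Theorem 5 and Lemma 4), which may be taken as definitions here:

- For disjoint $I,J,K$, the c-separation $I\perp_c J\mid K$ holds exactly when the subgraph of $\widehat{\mathcal G}$ induced by $I\cup J\cup K$ has no $I$–$J$ path.
- Two graphs are *c-equivalent*, meaning that they have the same c-separations, exactly when their trek graphs agree.

**Standing assumptions** Every vertex has a self-loop, so $v\in\mathrm{pa}(v)$. Dynamics are time-homogeneous and have no instantaneous effects.

**Roots** A *source component* is a strongly connected component with no incoming edge from outside. Choose one *root* in each, giving $r_1,\dots,r_m$, and put
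$$F_j=\mathrm{De}(r_j),\qquad R(v)=\{j: v\in F_j\}.$$
Each $R(v)$ is nonempty, $R(r_j)=\{j\}$, and $u\in\mathrm{An}(v)$ implies $R(u)\subseteq R(v)$. Distinct $u,v$ are adjacent in $\widehat{\mathcal G}$ exactly when $R(u)\cap R(v)\neq\varnothing$. For each $j$, fix a spanning tree of $F_j$ in $\mathcal G$, directed away from $r_j$. Write $\tau_j(v)$ for the parent of $v$ in this tree.

The next observation is essentially that of Textor et al. (2015) for DAGs.

**Lemma 1 (The trek graph determines the sets $F_j$)** *The sets $F_1,\dots,F_m$ are exactly the closed neighbourhoods in $\widehat{\mathcal G}$ that are cliques.*

### 2.1. Finite state spaces

Let $\mathcal X=\prod_v\mathcal X_v$, where each $\mathcal X_v$ is finite and contains $0$ and $1$. A *chain of order $p$ on $\mathcal G$* has transitions
$$\mathbb P\big(X(t)=x\mid X(<t)\big)=\prod_{v}k_v\big(x_v\mid X_{\mathrm{pa}(v)}(t-1),\dots,X_{\mathrm{pa}(v)}(t-p)\big),$$
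with all $k_v>0$. It has a unique stationary version, and the law of $X(0)$ under that version is its *snapshot*. An edge $u\to v$ is *active* if $k_v$ depends on the past of $X_u$. We compare three sets of laws.

*The snapshot model.* $\mathrm{Snap}_p(\mathcal G)$ is the set of snapshots of chains of order $p$, and $\mathrm{Snap}(\mathcal G)=\bigcup_p\mathrm{Snap}_p(\mathcal G)$.

*The independence model.* $\mathrm{CI}(\mathcal G)$ is the set of strictly positive laws satisfying all CIs given by c-separation. By the criterion above, these CIs are equivalent to
$$X_A\perp\!\!\!\perp X_B\quad\text{for all disjoint }A,B\text{ not joined by an edge of }\widehat{\mathcal G}.\tag{1}$$

*The latent model.* $\mathrm{Lat}(\mathcal G)$ is the set of laws
$$\pi(x)=\sum_{u}\prod_{j=1}^m\lambda_j(u_j)\prod_{v}P_v(x_v\mid u_{R(v)}),\tag{2}$$
where the $\lambda_j$ are laws of independent finite-valued variables $U_j$ and the $P_v$ are probability kernels. The subset $\mathrm{Lat}^+(\mathcal G)$ is obtained by requiring all $P_v>0$. Sets $A,B$ as in (1) use disjoint latent variables, so $\mathrm{Lat}^+(\mathcal G)\subseteq\mathrm{CI}(\mathcal G)$.

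### 2.2. Gaussian VAR($p$) and nonlinear first-order dynamics

**VAR($p$).** Consider $X(t)=\sum_{k=1}^pM_kX(t-k)+\varepsilon(t)$, where $(M_k)_{vu}=0$ unless $u\to v$. The innovations are i.i.d. $\mathcal N(0,D)$ with $D$ positive diagonal. The process is *stable* if $\Phi(z)=I-\sum_kM_kz^k$ is invertible for $|z|\le1$. Let $\mathrm{Cov}_p(\mathcal G)$ be the set of stationary covariances of $X(0)$ over all such stable processes. Define
$$\mathcal K(\mathcal G)=\Big\{\sum_{j=1}^m Q_j:\ Q_j\succeq0,\ Q_j\text{ vanishes outside }F_j\times F_j\Big\}.$$
Its relative interior is $\mathcal K^+(\mathcal G)=\{\Sigma:\Sigma-\epsilon I\in\mathcal K(\mathcal G)\text{ for some }\epsilon>0\}$.

**Nonlinear dynamics.** For bounded Lipschitz functions $\beta_v$, consider
$$X_v(t+1)=\rho_vX_v(t)+\beta_v(X_{\mathrm{pa}(v)}(t))+\sigma\xi_v(t),\qquad|\rho_v|<1,\ \sigma>0,\tag{3}$$
$$dX_v=\big(-\nu_vX_v+\beta_v(X_{\mathrm{pa}(v)})\big)\,dt+dW_v,\qquad\nu_v>0.\tag{4}$$
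Here the $\xi_v(t)$ are independent standard normal variables and the $W_v$ are independent Brownian motions. In both cases the time-one kernel has a positive continuous density and Lyapunov function $|x|^2$. Hence there is a unique stationary law, which has a density and is approached from every initial state (Meyn and Tweedie, 2009).

Let $\mathrm{Lat}_{\mathbb R}(\mathcal G)$ be the weak closure of the laws of $(f_v(U_{R(v)}))_{v}$, with independent finite-valued $U_j$ and real functions $f_v$.

### 2.3. Related work

The closest work is the CI theory of Niemiro and Rajkowski (2023), Boege et al. (2025) and Drazkowski (2026). The last paper names higher-order and non-Gaussian dynamics as open directions. Constraints beyond CI have mainly been studied for linear first-order models. Liu (2025) introduced the sets $F_j$ as *maximal classes* and used them to give sufficient conditions for distinguishing VAR(1) models. Recke et al. (2026) treat non-Gaussian VAR(1), and Améndola et al. (2025) characterize equivalence of acyclic continuous Lyapunov models. Schwank and Drton (2026) identify a nonlinear drift from the stationary density when its DAG is known. They also realize every sufficiently smooth density on the complete DAG.

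The static model (2) is a correlation scenario in the sense of Fritz (2012), who observed that such scenarios can contain Bell experiments. Rosset et al. (2018) bounded the latent cardinalities and deduced that the model is semialgebraic. Navascués and Wolfe (2020) gave a convergent hierarchy of linear programs for it. Evans (2018, 2023) determined the equality constraints of discrete latent-variable DAG models and the cases with no inequalities. Lemma 6 and Theorem 10 adapt these static ideas. The cone $\mathcal K(\mathcal G)$ appears in Drton and Yu (2010), and Kela et al. (2020) showed that it contains the covariances of the corresponding latent models.

Our main contribution is the converse direction: dynamics confined to the edges of $\mathcal G$, with no auxiliary states, attain these static models.

## 3. Equivalence between snapshot models and latent-variable models

The proofs for this section are in Appendix B.

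**Theorem 2 (Finite state spaces)** *For every summary graph,*
$$\mathrm{Snap}(\mathcal G)=\mathrm{Lat}^+(\mathcal G).$$
*This set is the interior of $\mathrm{Lat}(\mathcal G)\cap\mathrm{CI}(\mathcal G)$ relative to $\mathrm{CI}(\mathcal G)$, and its closure is $\mathrm{Lat}(\mathcal G)$. Each of its laws is the snapshot of a chain in which every edge of $\mathcal G$ is active.*

**Theorem 3 (Gaussian VAR)** *Let $N=\sum_j|F_j|$. Then $\mathrm{Cov}_p(\mathcal G)\subseteq\mathcal K^+(\mathcal G)$ for all $p$, and*
$$\mathrm{Cov}_p(\mathcal G)=\mathcal K^+(\mathcal G)\qquad\text{for all }p\ge2N.$$
*For $p>2N$, every edge can be given a nonzero coefficient. On a directed path, equality requires $p\ge(n-1)/4$.*

Since $|F_j|\le n-m+1$, we have $2N\le(n+1)^2/2$. With one source component, $2N=2n$, which is optimal up to a constant factor in the worst case. For $p\ge 2N$ the model is convex, and membership is decided by a semidefinite program.

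**Theorem 4 (First-order dynamics and diffusions)** *The stationary laws of (3) have weak closure $\mathrm{Lat}_{\mathbb R}(\mathcal G)$, and so do the stationary laws of (4).*

Thus the agreement between discrete- and continuous-time separation rules extends to the laws themselves, up to closure.

**Proof idea.** The noise of each vertex can be assigned to a root above it, which gives (2). For the converse, each root holds a slowly changing latent value. Its descendants pass that value on through short temporal patterns, which a snapshot rarely catches. In the Gaussian case, narrow frequency bands replace these patterns.

This only approximates the target, and the model may have no interior in the simplex. Here soundness of c-separation helps: the approximation error cannot leave $\mathrm{CI}(\mathcal G)$. We approximate a whole ball of targets inside $\mathrm{CI}(\mathcal G)$, continuously and uniformly. Brouwer's theorem then shows that the centre is attained exactly.

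### 3.1. Supporting results

**Lemma 5 (Soundness of the latent model)** *Allowing arbitrary measurable latent spaces does not enlarge $\mathrm{Lat}(\mathcal G)$. This set is compact, and $\mathrm{Snap}(\mathcal G)\subseteq\mathrm{Lat}^+(\mathcal G)$.*

We use the Möbius coordinates of Drton and Richardson (2008). For nonempty $A\subseteq\mathcal V$ and $a\in\prod_{v\in A}(\mathcal X_v\setminus\{0\})$, put $q_A(a)=\pi(X_A=a)$. By inclusion–exclusion, $\pi$ is an affine function of these numbers. Under (1), $q_A$ factorizes over the connected components of $A$ in $\widehat{\mathcal G}$. So on $\mathrm{CI}(\mathcal G)$, the law $\pi$ is a polynomial function of
$$\kappa(\pi)=\big(q_C(a)\big)_{C\text{ connected},\,a}\in\mathbb R^d,\qquad d=\sum_{C\text{ connected}}\ \prod_{v\in C}(|\mathcal X_v|-1).$$
In particular, $\kappa$ is injective on $\mathrm{CI}(\mathcal G)$.

Given finite sets $\mathcal U_j$ and maps $f_v:\mathcal U_{R(v)}\to\mathcal X_v$, write $\pi_\lambda$ for the law of $(f_v(U_{R(v)}))_v$ when $U\sim\bigotimes_j\lambda_j$.

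**Lemma 6 (A ball of latent laws)** *Let $\pi\in\mathrm{Lat}^+(\mathcal G)$. There are a closed ball $\mathbb B\subset\mathbb R^d$ of positive radius centred at $\kappa(\pi)$, fixed sets $\mathcal U_j$ and maps $f_v$, and strictly positive laws $\lambda^\theta$ continuous in $\theta\in\mathbb B$, such that $\pi_{\lambda^\theta}\in\mathrm{Lat}^+(\mathcal G)$ and $\kappa(\pi_{\lambda^\theta})=\theta$.*

**Lemma 7 (Relaying latent variables)** *Fix the sets $\mathcal U_j$, the maps $f_v$, and $\delta\in(0,1)$. There is an order $p$ such that, for every strictly positive $\lambda$, some chain of order $p$ on $\mathcal G$ has all edges active and has snapshot within $\delta$ of $\pi_\lambda$ in total variation. Its kernels can be chosen continuous in $\lambda$.*

**Lemma 8 (From approximate to exact)** *Let $\mathbb B\subset\mathbb R^d$ be a closed ball with centre $\theta_0$ and radius $\rho$. If $\Psi:\mathbb B\to\mathbb R^d$ is continuous and $|\Psi(\theta)-\theta|\le\rho$ on $\mathbb B$, then $\theta_0\in\Psi(\mathbb B)$.*

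This is Brouwer's fixed-point theorem applied to $\theta\mapsto\theta_0+\theta-\Psi(\theta)$.

## 4. Completeness

We can now say what a snapshot reveals about the summary graph. The proofs are in Appendix C.

**Theorem 9 (The trek graph is a complete invariant)** *Fix finite state spaces and an order $p\ge(n+1)^2/2$. For summary graphs $\mathcal G_1,\mathcal G_2$ on $\mathcal V$, the following are equivalent.*

1. *$\mathcal G_1$ and $\mathcal G_2$ are c-equivalent.*
2. *$\mathrm{Snap}(\mathcal G_1)=\mathrm{Snap}(\mathcal G_2)$.*
3. *$\mathrm{Cov}_p(\mathcal G_1)=\mathrm{Cov}_p(\mathcal G_2)$.*
4. *The stationary laws of (3), or equivalently of (4), have the same weak closure for the two graphs.*

If the graphs are c-equivalent, every chain on $\mathcal G_1$ therefore has exactly the same snapshot as a chain that uses all edges of $\mathcal G_2$. There is no exceptional set of snapshot laws.

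**Theorem 10 (Constraints beyond c-separation)**

1. Equalities. *$\mathrm{Snap}(\mathcal G)$ has dimension $d$, and every polynomial vanishing on it vanishes on $\mathrm{CI}(\mathcal G)$.*
2. Inequalities. *$\mathrm{Snap}(\mathcal G)=\mathrm{CI}(\mathcal G)$ if and only if any two sets $R(u),R(v)$ are nested or disjoint. Otherwise, choose $a,b$ with $R(a)\cap R(b)\ne\varnothing$, together with $j\in R(a)\setminus R(b)$ and $k\in R(b)\setminus R(a)$. Put $S_v=(-1)^{\mathbf 1\{X_v\neq0\}}$. Then every snapshot satisfies*
$$\sum_{x,y\in\{0,1\}}(-1)^{xy}\,\mathbb E\big[S_aS_b\mid X_{r_j}=x,\ X_{r_k}=y\big]\le2,\tag{5}$$
*and some law in $\mathrm{CI}(\mathcal G)$ violates (5).*

Inequality (5) is the Bell inequality of Clauser et al. (1969).

In contrast with Theorem 3, the order in Theorem 2 cannot be bounded in terms of the graph and the state spaces.

**Proposition 11 (No fixed order suffices)** *Let $\mathcal G$ be $b\leftarrow r\to a\leftarrow s\to c$ with binary variables. For no $p$ is $\mathrm{Snap}_p(\mathcal G)$ dense in $\mathrm{Snap}(\mathcal G)$.*

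### 4.1. Examples

**Example 1 (Path)** For $1\to2\to\dots\to n$, we have $F_1=\mathcal V$. Every strictly positive law on $\{0,1\}^n$ is the snapshot of a binary chain on this path. Every positive definite matrix is the covariance of a VAR($2n$) on it. The same holds for the reversed path and for the complete graph.

**Example 2 (Triangle)** Let three roots have children $\{a,b\}$, $\{b,c\}$ and $\{a,c\}$. The vertices $a,b,c$ form a clique of $\widehat{\mathcal G}$, so c-separation does not restrict their joint law. Let $H$ be the $3\times3$ matrix with diagonal entries $1$ and all other entries $-1$. Its $2\times2$ principal submatrices are positive semidefinite, so $\operatorname{tr}(H\Sigma_{abc})>0$ on $\mathcal K^+(\mathcal G)$. After rescaling, which preserves this cone, we obtain for a VAR of any order
$$\operatorname{corr}(X_a,X_b)+\operatorname{corr}(X_b,X_c)+\operatorname{corr}(X_a,X_c)<\tfrac32 .$$

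## 5. Conclusions

Once enough memory is allowed, a summary graph affects the snapshot only through the descendant sets of its source components. The limit on CI-based discovery found by Drazkowski (2026) is then a limit on every method that uses observational snapshots. At the same time, a proposed graph can be checked more sharply than CI allows, because the semidefinite and linear-programming tests for static latent models describe the closures of the corresponding snapshot models. Describing $\mathrm{Snap}_p(\mathcal G)$ at a fixed small order remains open.

## Appendix A. Further discussion

### A.1. How does this relate to identifiability results for first-order models?

There is no conflict. Theorem 3 shows that whatever distinguishes c-equivalent graphs in Gaussian VAR(1) comes from the restriction on the order. Theorem 4 concerns weak closures, and the exact sets of stationary densities may differ. It does imply that a fixed-sample test has the same supremum of rejection probabilities over c-equivalent graphs, provided the test is continuous Lebesgue-almost everywhere. This covers every test based on rounded data.

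### A.2. How natural are the constructed processes?

They mix slowly, and they serve as witnesses. Prior bounds on the order or the mixing time may restore some identifiability. Our results show that a snapshot cannot supply this additional information itself.

## Appendix B. Proofs for Section 3

### B.1. The latent model

**Proof of Lemma 5.** The first step is the argument of Rosset et al. (2018). Suppose the $U_j$ take values in arbitrary spaces. Then $\pi$ is the mean of the random probability vector $\mathbb P(X=\cdot\mid U_1)$, so it lies in the convex hull of that vector's range. By Carathéodory's theorem, we may replace $\lambda_1$ by a law on at most $|\mathcal X|$ points, keeping $\pi$ and the kernels. Repeat for each $j$. It follows that, for every $\delta\ge0$, the set $\mathrm{Lat}^\delta$ of laws (2) with all $P_v\ge\delta$ is compact.

Now take a chain with all $k_v\ge\delta>0$. Start it from a fixed history at time $-T$, and generate it from independent uniform variables $\xi_w(t)$. Choose $j(w)\in R(w)$ for each $w$, and put
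$$U_j=\big(\xi_w(t):j(w)=j,\ -T\le t<0\big).$$
The past of $X_{\mathrm{pa}(v)}$ is a function of the noise at ancestors of $v$, hence of $U_{R(v)}$. Given $U$, the variables $X_v(0)$ are independent, with all probabilities at least $\delta$. So the law of $X(0)$ lies in $\mathrm{Lat}^\delta$. Let $T\to\infty$. ∎

**Proof of Lemma 6.** The perturbation follows an idea of Evans (2018). Fix a representation (2) of $\pi$ with all $P_v>0$ and all $\lambda_j>0$.

For each coordinate $(C,a)$ of $\kappa$, choose a spanning tree of $C$ in $\widehat{\mathcal G}$ and a vertex $v_C\in C$. Put a fair random sign on each tree edge, and a sign with mean $t_{C,a}\in[-\frac12,\frac12]$ at $v_C$. All signs, over all $(C,a)$, are independent of each other and of $U$. Append the sign of an edge $\{u,w\}$ to some $U_j$ with $j\in R(u)\cap R(w)$. Append the sign at $v_C$ to some $U_j$ with $j\in R(v_C)$.

For $v\in C$, let $Z_v^{C,a}$ be the product of the signs for $(C,a)$ that are incident to $v$. Every nonempty proper subset $B$ of $C$ contains exactly one end of some tree edge. Hence
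$$\mathbb E\prod_{v\in B}Z_v^{C,a}=0\quad(\varnothing\ne B\subsetneq C),\qquad\mathbb E\prod_{v\in C}Z_v^{C,a}=t_{C,a}.\tag{6}$$
For a small fixed $\epsilon>0$, the following kernels are strictly positive:
$$\widetilde P_v(x)=P_v(x\mid U_{R(v)})+\epsilon\sum_{(C,a):\,v\in C}Z_v^{C,a}\big(\mathbf 1\{x=a_v\}-\mathbf 1\{x=0\}\big).$$
They define a law $\pi^t\in\mathrm{Lat}^+(\mathcal G)$.

Expand $\kappa_{C,a}(\pi^t)=\mathbb E\prod_{v\in C}\widetilde P_v(a_v)$. By (6), a term vanishes unless each index $(C',a')$ occurring in it is selected by every vertex of $C'$. This requires $C'\subseteq C$ and $a'=a_{C'}$. Therefore
$$\kappa_{C,a}(\pi^t)=\kappa_{C,a}(\pi)+\epsilon^{|C|}t_{C,a}+g_{C,a}(t),$$
where $g_{C,a}$ is a polynomial without constant term in the variables $t_{C',a'}$ with $C'\subsetneq C$.

This triangular map has a polynomial inverse on $\mathbb R^d$. Choose $\mathbb B$ so that its preimage lies in $[-\frac12,\frac12]^d$. Finally, realize each $\widetilde P_v$ by an independent random function of its arguments, and append that function to some $U_j$ with $j\in R(v)$. The responses are now fixed deterministic maps. The parameter $t$ enters only through the latent laws, which are continuous in $t$ and have constant support. Take these supports as the $\mathcal U_j$. ∎

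### B.2. The relay construction

**Proof of Lemma 7.**

*Step 1: frames.* Call the elements $s\in\mathcal U_{R(v)}$ the *labels* of $v$. Encode them injectively by binary words of a common length $\ell$. Write each bit twice to obtain a word $c_v(s)$ of length $2\ell$. For $L\ge2\ell+5$, the *frame* with label $s$ is the word of length $L$
$$W_v(s)=c_v(s)\ \underbrace{f_v(s)\cdots f_v(s)}_{L-2\ell-3}\ 010 .$$
Outside the final marker $010$, every symbol $1$ has a neighbouring $1$. This gives the following property.

$(*)$ In a word consisting of $010$ followed by frames, $010$ occurs only at the start and at the ends of frames.

*Step 2: the update rule.* Fix $\gamma\in(0,1)$. At time $t$, let $i$ be the number of symbols that $v$ has written since it last completed $010$. Set $i=\infty$ if it never has.

If $i\ge L-2$, then $v$ writes $1$ when its last symbol is $0$, and writes $0$ otherwise.

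If $i\le L-3$, put $t_0=t-i$. For $w\in\mathrm{pa}(v)$, let $s_w$ be the label of the latest block of $X_w$ inside $[t_0-2L,t_0-1]$ that is a frame of $w$. Use a fixed default if there is none. Define a law $\mu$ on the labels of $v$:

- If $v=r_j$, let $\mu=(1-\gamma)\delta_{s_v}+\gamma\lambda_j$.
- Otherwise, let $\mu$ be the point mass at the label whose $j$th coordinate is that of $s_{\tau_j(v)}$, for each $j\in R(v)$.

Draw $s\sim\mu$, conditioned on $W_v(s)$ beginning with the $i$ symbols already written, and write symbol $i+1$ of $W_v(s)$. If the conditioning event has probability zero, write $0$.

The rule uses only the last $3L$ values of $X_{\mathrm{pa}(v)}$. It is continuous in $\lambda$, because the support of $\mu$ does not depend on $\lambda$.

*Step 3: behaviour from an arbitrary history.* Start the rule at time $0$. Within $L+1$ steps, each vertex completes $010$. By $(*)$, it then writes frames back to back, each with a label drawn from the current $\mu$. Different vertices need not be synchronized. For $t\ge L+1$, let $Y_v(t)$ be the label of the frame of $v$ containing time $t$.

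By $(*)$, a frame starting at $t_0\ge3L+1$ reads the true label of the last completed frame of each parent. So, for $t\ge4L$, a non-root $v$ and $j\in R(v)$,
$$Y_v(t)_j=Y_{\tau_j(v)}(t')_j\quad\text{for some }t'\in[t-2L,t].\tag{7}$$

A root uses only its own past, so the root processes are independent. After its first frame, $r_j$ redraws its label from $\lambda_j$ with probability $\gamma$ per frame. Hence the law of $U(t)=(Y_{r_j}(t))_j$ tends to $\bigotimes_j\lambda_j$, uniformly in $\lambda$ and in the initial history.

Let $t\ge(2n+4)L$. With probability at least $1-2n^2\gamma$, no root label changes during $[t-2nL,t]$. On that event, iterating (7) along the trees gives $Y_v(t)=U(t)_{R(v)}$ for all $v$. Moreover, $X_v(t)=f_v(Y_v(t))$ except at no more than $2\ell+3$ times per frame. Thus, as $T\to\infty$,
$$d_{\mathrm{TV}}\Big(\frac1T\sum_{t=0}^{T-1}\mathrm{Law}(X(t)),\ \pi_\lambda\Big)\le2n^2\gamma+\frac{n(2\ell+3)}L+o(1),$$
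uniformly in $\lambda$ and in the history. Choose $\gamma$, $L$ and then $T$ so that the right side is at most $\delta/2$. By convexity, this bound also holds for a random initial history.

*Step 4: positivity and active edges.* Let each vertex, independently at each time, ignore the rule with probability $\delta/(2nT)$. In that case it draws from a fixed strictly positive kernel that depends on every coordinate of $X_{\mathrm{pa}(v)}(t-3L-1)$. The result is a chain of order $3L+1$ on $\mathcal G$. All edges are active, since the rule does not use lag $3L+1$.

Start this chain in stationarity, and couple it with the unmodified rule started from the same history. The two agree on $[0,T-1]$ with probability at least $1-\delta/2$. The snapshot equals the time-averaged law of the stationary chain, so it is within $\delta$ of $\pi_\lambda$. ∎

### B.3. Finite state spaces

**Proof of Theorem 2.** One inclusion is Lemma 5. For the other, let $\pi\in\mathrm{Lat}^+(\mathcal G)$ and take the ball $\mathbb B$ of Lemma 6, with radius $\rho$. Apply Lemma 7 with $\delta\le\rho/\sqrt d$. Let $\widetilde\pi_\theta$ be the snapshot of the chain for $\lambda^\theta$, and put $\Psi(\theta)=\kappa(\widetilde\pi_\theta)$.

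The stationary law of an irreducible finite chain is continuous in its kernel. So $\Psi$ is continuous, and $|\Psi(\theta)-\theta|\le\sqrt d\,\delta\le\rho$. Lemma 8 gives $\theta$ with $\kappa(\widetilde\pi_\theta)=\kappa(\pi)$. By Lemma 5, both laws lie in $\mathrm{CI}(\mathcal G)$, where $\kappa$ is injective. Hence $\widetilde\pi_\theta=\pi$.

For the topological claims, let $\mathsf N_\epsilon$ be the linear operator on laws that replaces each coordinate, independently with probability $\epsilon\in(0,1)$, by a uniform symbol. It maps $\mathrm{Lat}$ into $\mathrm{Lat}^+$. Since $\mathrm{Lat}$ is compact, it is the closure of $\mathrm{Lat}^+$. Lemma 6 and the injectivity of $\kappa$ show that $\mathrm{Lat}^+$ is open in $\mathrm{CI}$.

Conversely, let $\pi$ be interior to $\mathrm{Lat}\cap\mathrm{CI}$ relative to $\mathrm{CI}$. The inverse $\mathsf N_\epsilon^{-1}$ is a tensor product of mass-preserving linear maps, so it preserves (1). It tends to the identity as $\epsilon\to0$. For small $\epsilon$, therefore, $\mathsf N_\epsilon^{-1}\pi$ lies in $\mathrm{CI}$ and hence in $\mathrm{Lat}$. It follows that $\pi\in\mathrm{Lat}^+$. ∎

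### B.4. Gaussian VAR

**Lemma 12 (Prescribed spectral peaks)** *Fix distinct $\omega_1,\dots,\omega_s\in(0,\pi)$, and let $w$ range over a compact subset of $(0,\infty)^s$. For small $\zeta>0$, there are stable scalar autoregressions of order $2s$, with innovation variance $\zeta$ and coefficients continuous in $w$, whose spectral measures converge weakly to $\sum_k\frac{w_k}2(\delta_{\omega_k}+\delta_{-\omega_k})$ as $\zeta\to0$, uniformly in $w$.*

**Proof.** Take the polynomial $\alpha(z)=\prod_k(1-\rho_ke^{i\omega_k}z)(1-\rho_ke^{-i\omega_k}z)$. The spectral measure is $\zeta|\alpha(e^{i\omega})|^{-2}d\omega/2\pi$. Let $A_k>0$ be the squared modulus of the product of all factors except $1-\rho_ke^{-i\omega_k}z$, evaluated at $z=e^{i\omega_k}$ with all $\rho_l=1$. Set $\rho_k=1-\zeta/(A_kw_k)$.

Away from the points $\pm\omega_k$, the density is $O(\zeta)$. The measure $\zeta|1-\rho_ke^{i(\omega-\omega_k)}|^{-2}d\omega/2\pi$ is a multiple of a Poisson kernel concentrating at $\omega_k$. Its mass is $\zeta/(1-\rho_k^2)\to A_kw_k/2$. The remaining factor of the density tends to $1/A_k$ as $(\omega,\zeta)\to(\omega_k,0)$. These limits are uniform in $w$, and $-\omega_k$ is symmetric. ∎

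**Proof of Theorem 3.** Write $\Phi(z)^{-1}=\sum_{l\geq0}H_lz^l$, with $H_0=I$. Column $u$ of $H_l$ is supported on $\mathrm{De}(u)$, which lies in $F_j$ for any $j\in R(u)$. Hence $\Sigma-D=\sum_{l\ge1}H_lDH_l^\top\in\mathcal K(\mathcal G)$, and $\Sigma\in\mathcal K^+(\mathcal G)$.

For the converse, fix $\Sigma\in\mathcal K^+(\mathcal G)$.

*Step 1: a continuous factorization.* Let $\mathcal S$ be the space of symmetric matrices that vanish at pairs of distinct vertices non-adjacent in $\widehat{\mathcal G}$. Distributing $\epsilon I$ among the summands, write $\Sigma=\sum_jQ_j$ with $Q_j$ positive definite on $F_j$. The linear map $(Q_j)\mapsto\sum_jQ_j$ on symmetric blocks is onto $\mathcal S$. So the decomposition extends continuously to all $\Sigma'$ in a closed ball $\mathbb B\subset\mathcal S$ around $\Sigma$, with positive definite blocks.

Choose orthogonal $F_j\times F_j$ matrices $O_j$ such that $Q_j^{1/2}O_j$ has no zero entry; almost every choice works. Shrink $\mathbb B$ so that this persists. The columns give
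$$\Sigma'=\sum_{k=1}^Nc_kc_k^\top,$$
where $c_k$ is continuous in $\Sigma'$ and has support exactly $F_{j(k)}$.

For $j=j(k)$, let $B_k$ have entries $(B_k)_{v,\tau_j(v)}=c_k(v)/c_k(\tau_j(v))$ for $v\in F_j\setminus\{r_j\}$, and zeros elsewhere. Then $B_k$ is nilpotent, its rows at all roots vanish, and
$$(I-B_k)^{-1}e_{r_j}=c_k/c_k(r_j).\tag{8}$$

*Step 2: one frequency for each vector.* Fix distinct $\omega_1,\dots,\omega_N\in(0,\pi)$. For $\eta\in(0,1)$, put
$$\psi(z)=\frac{\eta z}{1-(1-\eta)z},\qquad B(z)=\sum_{k=1}^N\big(\psi(e^{-i\omega_k}z)+\psi(e^{i\omega_k}z)\big)B_k .$$
On the closed unit disc, $|\psi|\le1$ and $\psi(1)=1$. As $\eta\to0$, $\psi\to0$ uniformly outside each neighbourhood of $1$. The $2N$ points $e^{\pm i\omega_k}$ are distinct. So, uniformly in $|z|\le1$ and $\Sigma'\in\mathbb B$, the matrix $B(z)$ is within $o(1)$ of some $yB_k$ with $|y|\le1$. Since $\det(I-yB_k)=1$, the matrix $I-B(z)$ is invertible on the whole disc for small $\eta$. Also, $B(e^{\pm i\omega_k})\to B_k$ uniformly on $\mathbb B$.

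*Step 3: the process.* For a non-root $v$, put
$$a_v(z)=\prod_{k=1}^N\big(1-(1-\eta)e^{i\omega_k}z\big)\big(1-(1-\eta)e^{-i\omega_k}z\big).$$
For $v=r_j$, let $a_v$ be the polynomial of Lemma 12 for the frequencies $\omega_k$ with $j(k)=j$ and the weights $w_k=c_k(r_j)^2$. Set
$$\Phi(z)=\operatorname{diag}(a_v(z))\,(I-B(z)),\qquad D=\zeta I.$$
The root rows of $B$ vanish, and $a_v$ clears the denominators in the other rows. So $\Phi$ is a real matrix polynomial of degree at most $2N$. It satisfies $\Phi(0)=I$, respects $\mathcal G$, and is invertible on the closed disc.

*Step 4: the covariance.* Let $\mu_v(d\omega)=\zeta|a_v(e^{i\omega})|^{-2}d\omega/2\pi$ and $h_v(\omega)=(I-B(e^{i\omega}))^{-1}e_v$. The stationary covariance is
$$\Psi(\Sigma')=\sum_v\int_{-\pi}^{\pi}h_v(\omega)h_v(\omega)^*\,\mu_v(d\omega).$$
It is continuous in $\Sigma'$, and it lies in $\mathcal S$ by the first paragraph of the proof.

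Let $\zeta\to0$ with $\eta$ fixed. The non-root measures tend to zero, and the root measures converge as in Lemma 12. Then let $\eta\to0$. By (8), the limit is $\sum_kc_kc_k^\top=\Sigma'$. Both limits are uniform on $\mathbb B$; for the first, we use that $h_v$ is jointly continuous in $(\omega,\Sigma')$. We may therefore fix $\eta$ and $\zeta$ so that $|\Psi(\Sigma')-\Sigma'|$ is at most half the radius of $\mathbb B$. Lemma 8 gives $\Sigma\in\mathrm{Cov}_{2N}(\mathcal G)$.

To make every edge active, add $\epsilon' z^{2N+1}$ to each permitted entry of $\Phi$ before applying Lemma 8. By compactness, a small $\epsilon'>0$ preserves stability and keeps the error below the radius.

Finally, on a directed path, $\mathcal K^+$ has dimension $n(n+1)/2$. The set $\mathrm{Cov}_p$ is a smooth image of a set with $p(2n-1)+n$ parameters. Equality therefore forces $p\ge n(n-1)/(4n-2)\ge(n-1)/4$. ∎

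### B.5. First-order dynamics and diffusions

**Lemma 13 (Perturbing the drift)** *Let $b$ be a drift as in (4), with stationary law $\pi$. Suppose that $dY^i=(b(Y^i)+e^i(t))\,dt+dW$ on $[0,1]$, with $\mathbb E\int_0^1|e^i|\,dt\to0$. Suppose also that $Y^i(0)$ and $Y^i(1)$ have a common law $\pi^i$, and that these laws are tight. Then $\pi^i\to\pi$ weakly.*

**Proof.** By Gronwall's inequality, $Y^i(1)$ is within $o(1)$ in $L^1$ of the unperturbed solution with the same initial value and noise. That solution is continuous in its initial value. So every limit point of $(\pi^i)$ is invariant for the time-one kernel of (4), and hence equals $\pi$. ∎

**Proof of Theorem 4.**

*Step 1: soundness.* From a deterministic start, $X_v(t)$ is a function of the noise at ancestors of $v$, in both (3) and (4). Group the noise as in Lemma 5. After rounding each coordinate to a finite grid, that lemma gives a representation with finite latent variables. Its kernels can be made deterministic as in Lemma 6. Refining the grid and letting $t\to\infty$ shows that the stationary law lies in $\mathrm{Lat}_{\mathbb R}(\mathcal G)$.

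*Step 2: eliminating a vertex.* We approximate the law of $(f_v(U_{R(v)}))_v$ by stationary laws of (4). After a small perturbation, we may assume that each $f_v$ is injective. We use induction on the number of non-roots.

If all vertices are roots, the coordinates are independent. For each coordinate, let $\varphi$ be its law convolved with a narrow Gaussian. The drift $\frac12(\log\varphi)'$ has the form (4) and has stationary density $\varphi$.

Otherwise, take a non-root $v$ and put $P=\mathrm{pa}(v)\setminus\{v\}$. Form $\mathcal G'$ by deleting $v$ and adding edges from $P$ to the other children of $v$. Ancestry among the remaining vertices is unchanged, so the induction hypothesis applies to $(f_w)_{w\ne v}$ on $\mathcal G'$.

We have $R(v)=\bigcup_{w\in P}R(w)$, and the $f_w$ are injective. Hence $f_v=g((f_w)_{w\in P})$ for some bounded Lipschitz $g$. It therefore suffices to approximate the law of $(Y,g(Y_P))$, where $Y$ has the stationary law $\pi'$ of a fixed drift $b'$ on $\mathcal G'$.

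*Step 3: restoring the vertex.* Tile $[-M,M]^P$ by cubes $Q$ of side $1/M$ and centre $z_Q$. Choose distinct numbers $y_Q$ with $|y_Q-g(z_Q)|\le1/M$, and a Lipschitz map $h:\mathbb R\to\mathbb R^P$ with $h(y_Q)=z_Q$. Call a point of $Q$ *good* if its distance from $\partial Q$ is at least $\eta$. Choose a bounded Lipschitz $\widetilde g$ equal to $y_Q$ at the good points of each $Q$.

Give $v$ the drift $K(\widetilde g(x_P)-x_v)$. Give $w\neq v$ the drift $b'_w$, with each argument $x_u$, $u\in P\setminus\mathrm{pa}_{\mathcal G}(w)$, replaced by $h_u(x_v)$. Only children of $v$ need a replacement, so this is a drift of the form (4) on $\mathcal G$. Let $(Y,X_v)$ be its stationary solution.

The drift of $Y_w$ is $-\nu_wY_w$ plus a term bounded independently of $M,\eta,K$. Variation of constants gives a constant $C$, independent of these parameters, such that
$$\mathbb E|Y(0)|^2\le C,\qquad\mathbb E|Y(s)-Y(0)|\le C\sqrt{|s|},\qquad\sup_y\mathbb P(|Y_w(0)-y|\le\eta)\le C\sqrt\eta .$$
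For the last bound, condition on the past at time $-\eta$. Then $Y_w(0)$ is within $O(\eta)$ of a Gaussian variable whose variance has order $\eta$.

Next,
$$X_v(0)=\int_0^\infty Ke^{-Ks}\,\widetilde g(Y_P(-s))\,ds+Z,\qquad Z\sim\mathcal N\big(0,\tfrac1{2K}\big).$$
So $\mathbb E|X_v(0)-\widetilde g(Y_P(0))|\to0$ as $K\to\infty$, for fixed $M$ and $\eta$.

Let $M\to\infty$. Choose $\eta=\eta(M)$ so that $Y_P(0)$ is good with probability tending to one. Then choose $K=K(M)$ so that $(1+\mathrm{Lip}\,h)\,\mathbb E|X_v-\widetilde g(Y_P)|\to0$. Both $h(X_v)-Y_P$ and $X_v-g(Y_P)$ now tend to zero in probability. The drift of $Y$ thus differs from $b'(Y)$ by a uniformly bounded stationary term that tends to zero in probability. Lemma 13 gives $\mathrm{Law}(Y)\to\pi'$, which completes the induction.

*Step 4: discrete time.* For large integers $K$, the Euler scheme for (4) with step $1/K$ has the form (3). Its stationary second moments are bounded uniformly in $K$, by summing the geometric series in $1-\nu_v/K$. Its interpolation $dY=b(Y(\lfloor Kt\rfloor/K))\,dt+dW$ has drift error $O(K^{-1/2})$ in $L^1$. By Lemma 13, each stationary law of (4) is a weak limit of stationary laws of (3). Together with Steps 1–3, this proves the theorem. ∎

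## Appendix C. Proofs for Section 4

**Proof of Lemma 1.** The closed neighbourhood of $r_j$ is $F_j$, which is a clique. Conversely, suppose the closed neighbourhood of $v$ is a clique. It contains $r_j$ for all $j\in R(v)$, and distinct roots are non-adjacent. So $R(v)=\{j\}$ for some $j$, and the neighbourhood is $F_j$. ∎

**Proof of Theorem 9.** By Lemma 1, c-equivalent graphs have the same sets $F_j$. Theorems 2–4 then give statements 2–4. Conversely, in each of the three models, $X_u$ and $X_v$ are dependent under some law exactly when $R(u)\cap R(v)\ne\varnothing$. So each model determines the trek graph. ∎

**Proof of Theorem 10.** By Theorem 2 and Lemma 6, $\kappa(\mathrm{Snap}(\mathcal G))$ is a nonempty open subset of $\mathbb R^d$. On $\mathrm{CI}(\mathcal G)$, the law is a polynomial function of $\kappa$. This proves part 1.

Suppose the sets $R(v)$ are pairwise nested or disjoint, and let $\pi\in\mathrm{CI}(\mathcal G)$. Order the vertices by nondecreasing $|R(v)|$. The predecessors $w$ of $v$ split into a set $A$ with $R(w)\subseteq R(v)$ and a set $B$ with $R(w)\cap R(v)=\varnothing$. By (1), $X_{A\cup\{v\}}\perp\!\!\!\perp X_B$. We can therefore sample $\pi$ sequentially, generating $X_v$ from $X_A$ and private noise. Append this noise to some $U_j$ with $j\in R(v)$. By induction, $X_v$ is a function of $U_{R(v)}$. Thus $\mathrm{CI}\subseteq\mathrm{Lat}$, and Theorem 2 gives $\mathrm{Snap}=\mathrm{CI}$.

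Otherwise, take $a,b,j,k$ as in the statement. Consider a law in $\mathrm{Lat}^+$ and put $\Lambda=(U_i)_{i\ne j,k}$. Given $\Lambda$, the pairs $(X_{r_j},X_a)$ and $(X_{r_k},X_b)$ are independent. Also, $\Lambda$ is independent of $(X_{r_j},X_{r_k})$. So the conditional expectation in (5) equals $\mathbb E[A_x(\Lambda)B_y(\Lambda)]$, for functions $A_x,B_y$ bounded by $1$ in absolute value. Inequality (5) follows from
$$A_0(B_0+B_1)+A_1(B_0-B_1)\le|B_0+B_1|+|B_0-B_1|\le2 .$$

For a violation, we use the law of Popescu and Rohrlich (1994). Let $X_{r_j},X_{r_k},X_a$ be independent fair bits, put $X_b=X_a\oplus X_{r_j}X_{r_k}$, and set all other variables to $0$. The four vertices induce the path $r_j-a-b-r_k$ in $\widehat{\mathcal G}$. Hence (1) reduces to
$$(X_{r_j},X_a)\perp\!\!\!\perp X_{r_k},\qquad X_{r_j}\perp\!\!\!\perp(X_b,X_{r_k}),$$
and both hold. The left side of (5) equals $4$. Applying $\mathsf N_\epsilon$ with small $\epsilon$ gives a law in $\mathrm{CI}(\mathcal G)$ that still violates (5). ∎

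**Proof of Proposition 11.** Fix $p$ and put $q=1/(2p)$. Let $\pi$ be the law with $X_r=X_s=0$, with $X_b,X_c$ independent Bernoulli($q$), and with $X_a=X_bX_c$. Then $\pi\in\mathrm{Lat}(\mathcal G)$, which is the closure of $\mathrm{Snap}(\mathcal G)$.

Suppose that the snapshots of a sequence of stationary order-$p$ chains tend to $\pi$. Below, $o(1)$ refers to this sequence and is uniform in $T$. In each chain, the processes $(X_r,X_b)$ and $(X_s,X_c)$ are independent.

Let $e_r(T)$ be the least error probability in predicting $X_b(0)$ from $X_r(-T),\dots,X_r(-1)$. Define $e_s(T)$ likewise for $X_c(0)$ and $X_s$, and put $e=\max(e_r,e_s)$. Then $e(0)=q+o(1)$. One additional root value is $0$ with probability $1-o(1)$, so $|e(T+1)-e(T)|=o(1)$.

Let $E_T$ be the event that $X_c$ vanishes on the block $[-T-p,-T-1]$. Then $\mathbb P(E_T)\ge\frac12-o(1)$. On $E_T$, outside an event of probability $o(1)$, the processes $X_r,X_s,X_a$ also vanish on this block. In that case $X_a(0)$ equals a fixed function $H$ of $X_r$ and $X_s$ on $[-T,-1]$ and of the independent noise of $a$ on $[-T,0]$. Since $X_a(0)=X_b(0)X_c(0)$ with probability $1-o(1)$,
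$$\mathbb P\big(E_T,\ X_c(0)=1,\ X_b(0)\ne H\big)=o(1).$$
Conditionally on $X_s$, $X_c$ and the noise of $a$, the function $H$ is a predictor of the kind defining $e_r(T)$. Therefore
$$e_r(T)\,\mathbb P\big(E_T,\ X_c(0)=1\big)=o(1).\tag{9}$$
The symmetric statement holds for $e_s$.

Each chain is mixing. Far enough along the sequence, the probability in (9) and its symmetric counterpart thus exceed $q/3$ for some large $T$, depending on the chain. At that $T$ we have $e(T)=o(1)$. Since $e$ starts near $q$ and moves in steps of size $o(1)$, there is also a $T$ with
$$q/8\le e(T)\le q/4 .$$

For this $T$, let $g$ be the optimal predictor of $X_c(0)$, so that $\mathbb P(g=1)\ge3q/4-o(1)$. Given the past before $-T$, the law of $g$ depends only on the values of $X_s$ on the block. These all vanish with probability $1-o(1)$. Hence
$$\mathbb P(E_T,\ g=1)=\mathbb P(E_T)\,\mathbb P(g=1)+o(1)\ge3q/8-o(1).$$
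Subtracting $e_s(T)\le q/4$ gives $\mathbb P(E_T,\,X_c(0)=1)\ge q/8-o(1)$. By (9), $e_r(T)=o(1)$, and by symmetry $e_s(T)=o(1)$. This contradicts $e(T)\ge q/8$. ∎
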